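\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Ex}{\mathbb E}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{\bf How Much Must Be Stored for Online Updating of Estimating Equations?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In linear regression, $O(p^2)$ stored numbers reproduce the full-data estimate on every data stream. We determine how much must be stored to do the same, up to sampling error, in a generalized linear model with $p$ coefficients and $N$ observations. The answer is governed by how well polynomials approximate the inverse link, and an essentially optimal summary consists of low-order moments and a uniform subsample. Logistic regression requires $\Theta\{(\log N)^p\}$ bits for fixed $p$, but $N^{1-o(1)}$ bits as soon as $p/\log N\to\infty$. Poisson regression with $p=(\log N)^b$, $b>1$, requires $N^{(b-1)/(b+1)+o(1)}$ bits. When $p$ is a small power of $N$, every non-polynomial inverse link requires of order $Np$ bits, a constant fraction of a binary design matrix. The lower bounds hold for all randomized procedures, with bounded coefficients and well-conditioned designs. Those for growing $p$ persist for identically distributed data from a correct model if submodels are to be fitted afterwards. We also find the exact storage exponent for any number of passes. It shows that no procedure with storage polynomial in $p$ improves on the $\log\log N$ passes of Newton--Raphson by more than a constant factor.
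\end{abstract}

\section{Introduction}\label{sec:intro}

When data arrive in a stream and cannot be kept, the analyst must decide in advance what to remember. For the linear model the decision is easy. The matrix $X'X$ and the vector $X'y$ give the least squares estimate exactly, whatever the order of the observations and whether or not the model is correct.

Online updating seeks a similar summary for nonlinear estimating equations (EE). The aggregated estimator of \citet{LinXi}, the cumulatively updated (CUEE) estimator of \citet{Schifano} and the renewable estimator of \citet{LuoSong} each store $O(p^2)$ numbers. Each is asymptotically equivalent to the full-data solution under conditions in which all blocks estimate the same parameter. In practice the discrepancy can be large. In the airline analysis of \citet{Schifano}, the CUEE coefficients of departure time and distance lie about 38 and 29 standard errors from the full-data values. Those authors close by asking how much information has to be retained, in the EE setting, for a given type of inference.

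We answer this question for the guarantee that the linear model enjoys: recovering the full-data estimate on every stream. Table~\ref{tab} shows the main cases. With more than logarithmically many covariates, logistic regression admits almost no compression. This is so even when the design is binary and well conditioned and all fitted probabilities are close to $1/2$. We also prove that the same cost arises with identically distributed data when a submodel is chosen after the data have been discarded, and we determine how much is saved by reading the data again.

\begin{table}[t]
\centering
\caption{Bits needed to recover the full-data estimate to within $\delta N^{-1/2}$ in one pass. The number of coefficients $p\ge2$ includes the intercept.}\label{tab}
\smallskip
{\small
\begin{tabular}{lccc}\hline
Dimension & Linear & Poisson & Logistic\\\hline
\rule{0pt}{3ex}$p$ fixed & $O(\log N)$ & $\Theta\{(\log N)^p/(\log\log N)^{p-1}\}$ & $\Theta\{(\log N)^p\}$\\
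$p=(\log N)^b$, $b>1$ & $O(p^2\log N)$ & $N^{(b-1)/(b+1)+o(1)}$ & $N^{1+o(1)}$\\
$p=N^a$, $0<a<1/2$ & $O(p^2\log N)$ & $Np$, up to a factor $\log N$ & $Np$, up to a factor $\log N$\\\hline
\end{tabular}}
\end{table}

The closest positive result is that of \citet{Huggins}, who replace the log-likelihood by a polynomial and store its moments. We correct such a summary with a subsample, which is a control variate device \citep[e.g.,][]{Quiroz}. Our main contribution is the set of matching lower bounds.

Earlier negative results concern other regimes. \citet{Alvarez} shows that no continuous state of fixed dimension computes logistic regression exactly, which leaves approximation open. \citet{Munteanu} and \citet{Dexter} bound the space needed to approximate the logistic loss to relative error, allowing coefficients of unrestricted size. \citet{LWW} show by Fourier analysis on the cube that sums $\sum_i|x_i'\beta|^q$ are hard to sketch unless $q$ is an even integer, a precursor of our dichotomy between polynomial and other links. Our one-pass construction builds on the reconstruction of binary data from marginal tables and fitted submodels \citep{KRS}, an approach that \citet{Liberty} used to show that subsampling is an optimal sketch of itemset frequencies. To our knowledge, none of the lower bounds in Table~\ref{tab} was known for bounded coefficients and well-conditioned designs. For the different problem of estimating the parameter of a homogeneous stream with finite memory, see \citet{Berg} and \citet{Wu}.

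Section~\ref{sec:up} formulates the problem and gives the online-updating procedure. Section~\ref{sec:low} contains the one-pass lower bounds and their consequences, and Section~\ref{sec:pass} treats several passes. Section~\ref{sec:disc} lists what remains open. All proofs are in the Supplementary Material.

\section{Online Updating with Moments and a Subsample}\label{sec:up}

\subsection{Notation and Preliminaries}

For observations $(y_i,x_i)$, $i=1,\dots,n$, and an inverse link $g$, let $\hat\beta$ solve
\begin{equation}\label{eq:ee}
M(\beta)=\frac1n\sum_{i=1}^n x_i\{y_i-g(x_i'\beta)\}=0 .
\end{equation}
This is the likelihood equation of logistic regression when $g(t)=1/(1+e^{-t})$ and the response set is $\cY=\{0,1\}$, and of Poisson regression when $g(t)=e^t$ and $\cY=\{0,1,2,\dots\}$. Write $\Sigma=n^{-1}\sum_i x_ix_i'$, and let $\|\cdot\|$ be the Euclidean or operator norm. Fix $R>0$ and $\kappa\ge2$, and let $2\le p\le N$. We use the following conditions.

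\begin{itemize}
\item[(C1)] The function $g$ is strictly increasing, and its difference quotients on $[-R,R]$ lie in $[c_1,c_2]\subset(0,\infty)$. The set $\cY$ contains values $y_-<g(-R)$ and $y_+>g(R)$.
\item[(C2)] We have $n\le N$, $y_i\in\cY$, $|y_i|\le N$, and $x_i\in[-1,1]^p$ with first entry $1$.
\item[(C3)] The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
\item[(C4)] Equation \eqref{eq:ee} has a solution in $\cB=\{\beta:\|\beta\|_1\le R\}$.
\end{itemize}
Condition (C1) is assumed throughout. A stream satisfying (C2)--(C4) is called \emph{regular}.

A \emph{$B$-bit procedure} reads the observations in order and carries a state with at most $2^B$ values from one to the next. Its updates may be arbitrary functions of the state, the current observation, its position and a random seed, which is free of charge. The estimate $\tilde\beta$ is computed from the final state and the seed. Let $B^*=B^*(N,p,\eps)$ be the least $B\ge1$ for which some procedure satisfies
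\[
\Pr(\|\tilde\beta-\hat\beta\|\le\eps)\ge2/3\qquad\mbox{on every regular stream.}
\]
The choice $\eps=\delta N^{-1/2}$ corresponds to the equivalence criterion of \citet{LinXi} and \citet{Schifano}. The much weaker choice $\eps=\delta^{-1}(p/N)^{1/2}$ allows an error of order $\delta^{-1}$ standard errors in every coefficient.

Two quantities determine $B^*$:
\[
D_k=\binom{p-1+k}{k},\qquad E_k(r)=\min_{\deg q\le k}\ \max_{|t|\le r}|g(t)-q(t)| .
\]
The first counts the covariate moments of order at most $k$. The second is the error of best polynomial approximation to $g$.

We fix $r\in(0,R)$ and take $N$ large. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $g,R,r,\kappa,y_\pm$ and on any constants $\delta,a,b$ in the statement at hand.

\subsection{Online Updating}

Choose $k\ge2$, and let $q$ be the best approximation to $g$ on $[-R,R]$ of degree at most $k-1$. As the data arrive, update $\sum_i x_iy_i$, the covariate moments of order at most $k$, and $m$ rows $x_1^*,\dots,x_m^*$ drawn independently and uniformly from those seen so far. The last step amounts to replacing each stored row by row $i$ with probability $1/i$. This summary determines
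\begin{equation}\label{eq:sur}
\tilde M(\beta)=\frac1n\sum_{i=1}^n x_i\{y_i-q(x_i'\beta)\}-\frac1m\sum_{j=1}^m x_j^*\,(g-q)(x_j^{*\prime}\beta),
\end{equation}
which is unbiased for $M(\beta)$. The estimator $\tilde\beta$ minimizes $\|\tilde M(\beta)\|$ over a fine finite net of $\cB$.

\begin{thm}\label{thm:up}
For $1/N\le\eps\le p^{-1/2}$ and every $k\ge2$,
\[
B^*\le C\Big\{D_k+\frac{p^2E_{k-1}(R)^2}{\eps^2}\Big\}(k+\log N)\log N .
\]
If $E_{k-1}(R)\le c\eps$, no subsample is needed and $B^*\le CD_k(k+\log N)$.
\end{thm}

\section{Necessary Storage for Estimating Equations}\label{sec:low}

\subsection{General Link Functions}

The next theorem shows that a procedure must pay for one of the two ingredients of \eqref{eq:sur}. If it cannot afford the moments of the next order, it needs about as many bits as the subsample.

\begin{thm}\label{thm:low}
For $Cp/N\le\eps\le cp^{-1/2}$ and every $2\le k\le p/4$,
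\begin{equation}\label{eq:low}
B^*+p^2\ \ge\ c\,p\,\min\Big\{\Big(\frac p{4k}\Big)^k,\ \frac{p\,E_{k-1}(r)^2}{4^k\eps^2},\ \frac N{2^k}\Big\}.
\end{equation}
\end{thm}

\begin{remark}
The streams in the proof have covariates $\pm1$, length between $N/2$ and $N$, and only two blocks. Storage is charged only at the boundary between the blocks. The bound therefore applies to divide-and-conquer summaries as well. The radius $R$ may be any positive constant.
\end{remark}

To compare the two theorems, put
\[
\Psi(r)=\min\Big[Np,\ \min_{k\ge2}\Big\{D_k+\frac{p^2E_{k-1}(r)^2}{\eps^2}\Big\}\Big].
\]

\begin{cor}\label{cor:law}
If $p/\log N\to\infty$ and $Cp/N\le\eps\le cp^{-1/2}$, then
\[
N^{-o(1)}\,\Psi(r)\ \le\ B^*+p^2\ \le\ C\,\Psi(R)\log^2N .
\]
If $p\ge N^a$ for a fixed $a>0$, the factor $N^{-o(1)}$ can be replaced by a constant.
\end{cor}

No smoothness beyond (C1) is needed here, and $r$ may be arbitrarily close to $R$.

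\subsection{Logistic and Poisson Regression}

We now take $\eps$ at the scale of sampling error.

\begin{cor}\label{cor:ex}
Fix $a>0$ and $\delta\in(0,1)$. Let $p\le N^{1/2-a}$ and $\delta N^{-1/2}\le\eps\le\delta^{-1}(p/N)^{1/2}$.
\begin{enumerate}
\item[(a)] If $g$ is a polynomial of degree $k-1$ on $[-R,R]$, then $B^*\le Cp^k\log N$. If $g$ is not a polynomial there and $p\ge N^a$, then $cNp\le B^*\le CNp\log N$.
\item[(b)] In logistic regression, $B^*\ge N^{1-o(1)}p$ if $p/\log N\to\infty$. If $p=O(\log N)$, then $B^*\le N^{1-\eta}$ for some $\eta>0$.
\item[(c)] In Poisson regression, $B^*=N^{(b-1)/(b+1)+o(1)}$ if $p=(\log N)^{b+o(1)}$ with $b>1$. If $\log p/\log\log N\to\infty$, then $B^*\ge N^{1-o(1)}p$.
\end{enumerate}
\end{cor}

Thus $p\asymp\log N$ is the threshold for compressing a logistic regression by a power of $N$. Below the threshold, moments alone are optimal.

\begin{thm}\label{thm:small}
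Let $\eps=\delta N^{-1/2}$ and $d=p-1$. Put $K=\log N$ in logistic regression and $K=\log N/\log\log N$ in Poisson regression. For $1\le d\le cK$,
\[
(cK/d)^d\log N\ \le\ B^*\ \le\ (CK/d)^d\log N .
\]
\end{thm}

For fixed $d$, these orders are familiar from the metric entropy of analytic and entire functions \citep{KT}. In particular, with even one continuous covariate, no fixed number of statistics of $O(\log N)$ bits each is enough.

\subsection{Submodels Chosen Afterwards}

The streams behind Theorem~\ref{thm:low} are heterogeneous. For another routine type of inference, homogeneity does not help. In the linear model, $X'X$ and $X'y$ yield the fit of every submodel, so covariates can be dropped after the data are gone. Consider the same task for \eqref{eq:ee}.

Let the observations be independent draws from a distribution with $x\in\{0,\pm1\}^p$ and $\Ex(y\mid x)=g(x'\beta_0)$ for some $\beta_0\in\cB$, so that the full model is correct. For a set $S$ of columns containing the intercept, let $\beta_S$ solve $\Ex[x_S\{y-g(x_S'\beta)\}]=0$. Call $S$ regular if $\|\beta_S\|_1\le R$ and the smallest eigenvalue of $\Ex(x_Sx_S')$ is at least a sufficiently small fixed constant.

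\begin{thm}\label{thm:sub}
Let $\eps\le cp^{-1/2}$. Suppose that a possibly randomized $B$-bit statistic of the sample yields, for every such distribution and each regular $S$, an estimate within $\eps$ of $\beta_S$ with probability at least $2/3$. Then, for any sample size and every $2\le k\le p/4$,
\[
B+p^2\ \ge\ c\,p\,\min\Big\{\Big(\frac p{4k}\Big)^k,\ \frac{p\,E_{k-1}(r)^2}{4^k\eps^2}\Big\}.
\]
\end{thm}

Consequently, the lower bounds of Corollary~\ref{cor:ex} apply to any summary from which submodels can be estimated at the parametric rate $(p/N)^{1/2}$. This holds even if the summary is computed with all the data in hand.

\section{Several Passes Through the Data}\label{sec:pass}

When the data can be read again, the usual method is Newton--Raphson with one pass per iteration. From a good starting value it takes $O(\log\log N)$ passes. Let $B_P^*$ be defined as $B^*$, but for procedures that read the stream $P$ times in the same order and carry their state from pass to pass.

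\begin{thm}\label{thm:pass}
Consider logistic or Poisson regression with $\eps=\delta N^{-1/2}$, $p\le N^{1/4}$ and $\log p/\log\log N\to\infty$. Uniformly in $P\ge1$,
\[
\frac{\log B_P^*}{\log p}=\{1+o(1)\}\Big(\frac{\log N}{\log p}\Big)^{1/P}+O(1).
\]
\end{thm}

When $p=N^{o(1)}$, a second pass therefore lowers the storage from $N^{1+o(1)}$ to
\[
\exp\big[\{1+o(1)\}(\log N\log p)^{1/2}\big].
\]
Storage $p^{O(1)}$ is possible exactly when $P$ is at least of order $\log(\log N/\log p)$. This order is $\log\log N$ whenever $\log p\le(\log N)^{1-a}$ for a fixed $a>0$.

\begin{remark}
Lower bounds of order $\log\log(1/\eps)$ are known for algorithms that query derivatives of a worst-case smooth convex function \citep[see][]{ASS}. Theorem~\ref{thm:pass} allows arbitrary computation on the data, and the hard objective is an ordinary logistic or Poisson likelihood. The hard streams have $\Sigma=I$.
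\end{remark}

\section{Discussion}\label{sec:disc}

For arbitrary streams, the storage needed by a generalized linear model is set by polynomial approximation of its inverse link. Polynomial links have small summaries. For the others, moments and a subsample are essentially the best available, and a subsample alone is optimal up to logarithmic factors once $p$ is a small power of $N$. Hence a guarantee for an estimator that stores $O(p^2)$ numbers must rely on some assumption about the stream. Theorem~\ref{thm:sub} shows that even identically distributed data from a correct model do not make such a summary adequate for fitting submodels.

Several cases remain open. We have not found the exact exponent for logistic regression when $p/\log N$ tends to a positive constant, the multi-pass storage when $p$ is at most a power of $\log N$, or the behaviour for $p\ge N^{1/2}$. Our results concern storage and not running time. They are asymptotic and worst-case, so they do not identify the cause of the discrepancies in any particular data set. It would be useful to have procedures whose storage adapts to the heterogeneity actually present.

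\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section*{A: Auxiliary Facts}

We continue $g$ linearly with slope $c_1$ outside $[-R,R]$. This does not change $M$ on $\cB$. Higher derivatives and complex values always refer to the original $g$. We write $e_0$ for the unit vector of the intercept.

\medskip\noindent{\bf Fact A.1.} \emph{If $\Sigma$ is nonsingular, $M$ has exactly one zero. For any $\beta_1,\beta_2$ we have $M(\beta_1)-M(\beta_2)=A(\beta_2-\beta_1)$ for a symmetric matrix $A$ with $c_1\Sigma\preceq A\preceq c_2\Sigma$.}

Indeed, $-M$ is the gradient of a strongly convex function, and $A$ is the average of the $x_ix_i'$ weighted by difference quotients of $g$. The same holds for submodels and for population averages.

\medskip\noindent{\bf Fact A.2.} \emph{In any block, responses $y_i\in[y_-,y_+]$ can be replaced by responses in $\{y_-,y_+\}$ so that $\sum_i x_iy_i$ changes by at most $Cp$ in norm.}

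An extreme point of $\{\tilde y\in[y_-,y_+]^n:\sum x_i\tilde y_i=\sum x_iy_i\}$ has at most $p$ entries strictly between $y_-$ and $y_+$. Rounding these independently and without bias gives a mean squared change of at most $p^2(y_+-y_-)^2$, which proves the fact. We will construct streams with such \emph{fractional} responses and round each block separately. By Fact A.1, under (C3) this moves $\hat\beta$ by at most $Cp/n$ per block.

\medskip\noindent{\bf Fact A.3.} \emph{Let $\tau_1,\dots,\tau_k$ be independent uniform signs and
\[
\mu(t,h)=\Ex\{\tau_1\cdots\tau_k\,g(t+h\tau_1+\dots+h\tau_k)\}.
\]
On the set $|t|+k|h|\le r$, the function $|\mu|$ takes every value in $[0,2^{-k}E_{k-1}(r)/6]$.}

Whitney's theorem, with the constant of \citet{Sendov}, states that a continuous function on an interval is within $6\omega_k$ of a polynomial of degree at most $k-1$. Here $\omega_k$ is the largest absolute $k$th finite difference over equally spaced nodes in the interval. Now $2^k\mu(t,h)$ is the $k$th difference with nodes $t-kh,t-(k-2)h,\dots,t+kh$. Since $\mu$ is continuous and $\mu(t,0)=0$, the fact follows.

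\medskip\noindent{\bf Fact A.4.} \emph{Let $g$ be the logistic or exponential function and $\gamma_j=|g^{(j)}(0)|$. Then $\gamma_1\le1$, and for odd $j$,
\[
\gamma_j\ge\tfrac1{10},\qquad \gamma_{j+2}\le j^2\gamma_j,\qquad \tfrac12\gamma_j\le|g^{(j)}(t)|\le2\gamma_j\ \mbox{ for }|t|\le\tfrac1{2j}.
\]
On any fixed interval $[-r,r]$, $\log(1/E_k)\asymp k$ in the logistic case and $\log(1/E_k)=k\log k+O(k)$ in the exponential case, as $k\to\infty$.}

For $e^t$ the derivative bounds are immediate, and the classical formula $E_{k-1}(r)=2(r/2)^k|g^{(k)}(\xi)|/k!$, for some $|\xi|\le r$, gives the rest. In the logistic case,
\[
g(t)=\frac12+\sum_{\nu=1,3,\dots}\Big(\frac1{t-{\rm i}\pi\nu}+\frac1{t+{\rm i}\pi\nu}\Big).
\]
For odd $j$ and real $t$, this gives $|g^{(j)}(t)|\le\gamma_j=2\,j!\sum_\nu(\pi\nu)^{-j-1}$ and $g^{(j+1)}(0)=0$. Hence $\gamma_j\ge1/10$, $\gamma_{j+2}\le(j+1)(j+2)\pi^{-2}\gamma_j$ and $|g^{(j)}(t)-g^{(j)}(0)|\le t^2\gamma_{j+2}/2$. The $j$th Chebyshev coefficient of the $\nu$th summand, for odd $j$, is
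\[
(-1)^{(j-1)/2}\,\frac{4\,\{\alpha+(1+\alpha^2)^{1/2}\}^{-j}}{r\,(1+\alpha^2)^{1/2}},\qquad \alpha=\pi\nu/r .
\]
These have a common sign. So the odd Chebyshev coefficients of $g$, and with them $E_k$, are bounded above and below by geometric sequences.

\section*{B: Proof of Theorem \ref{thm:up}}

Write $E=E_{k-1}(R)$. Round the covariates toward zero to multiples of $N^{-4}$, which changes $M$ on $\cB$ by $O(N^{-2})$. The coefficients $q_j$ of $q$ satisfy $\sum_j|q_j|R^j\le C^k$, because $q$ is bounded on $[-R,R]$. If each term of the running sums is rounded to precision $C^{-k}N^{-4}$, the first average in \eqref{eq:sur} is therefore known on $\cB$ to within $O(N^{-2})$. The sums take $CD_k(k+\log N)$ bits.

Let $\mathcal N\subset\cB$ be a $c\eps$-net of $\cB$ and $\mathcal U$ a $1/2$-net of the unit sphere, with $\log(|\mathcal N||\mathcal U|)\le Cp\log N$. For $\beta\in\mathcal N$ and $u\in\mathcal U$, the variable $u'x^*_j\,(g-q)(x_j^{*\prime}\beta)$ is bounded by $p^{1/2}E$, and by (C3) its variance is at most $CE^2$. Bernstein's inequality and a union bound give, with probability at least $2/3$,
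\[
\max_{\beta\in\mathcal N}\|\tilde M(\beta)-M(\beta)\|\le CE\Big\{\Big(\frac{p\log N}m\Big)^{1/2}+\frac{p^{3/2}\log N}m\Big\}+O(N^{-2}).
\]
This is at most $c\eps$ for $m=1+\lfloor C(pE^2/\eps^2+p^{3/2}E/\eps)\log N\rfloor$. If $E\le c\eps$, the same bound holds with the subsample term omitted, since $\|n^{-1}\sum_ix_i(g-q)(x_i'\beta)\|\le CE$.

By Fact A.1, $\|M(\beta)\|$ lies between $c_1/\kappa$ and $c_2\kappa$ times $\|\beta-\hat\beta\|$. Comparing $\tilde\beta$ with the net point nearest to $\hat\beta$ gives $\|\tilde\beta-\hat\beta\|\le\eps$.

The subsample takes $Cmp\log N$ bits, and it remains to absorb the term $p^{5/2}E/\eps$. For $k\ge3$ it is at most $p^2E^2/\eps^2+p^3$, and $p^3\le6D_k$. For $k=2$, $E$ is zero or a positive constant, so $\eps\le p^{-1/2}$ bounds it by $Cp^2E^2/\eps^2$. \done

\section*{C: Proofs of Theorems \ref{thm:low} and \ref{thm:sub}}
\setcounter{equation}{0}\renewcommand{\theequation}{C.\arabic{equation}}

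\noindent{\bf Proof of Theorem \ref{thm:low}.}
The first block hides a random sign matrix in its moments of order $k+1$. The second block moves the solution to a point at which one slice of these moments can be read off.

Let $m$ be the largest power of two not exceeding $c_0$ times the minimum in \eqref{eq:low}. We use a small constant $\theta$, which is a power of $1/2$, and a large constant $C_*$. The constants are chosen in the order $\theta$, $C_*$, $c_0$, followed by those in the range of $\eps$. We may assume that $p$ is large and $m\ge p$, since otherwise \eqref{eq:low} is trivial.

\emph{The first block.} Write $m=q_1\cdots q_k$ with powers of two $q_j\le p/(2k)$. Let $H_j$ be a Hadamard matrix of order $q_j$ and $H=H_1\otimes\dots\otimes H_k$, so that $H'H=mI$. The design has an intercept, $k$ groups of $q_1,\dots,q_k$ \emph{query} columns, and $p_1\ge p/3$ remaining \emph{data} columns. Let $Z$ be an $m\times p_1$ matrix of independent uniform signs, with rows $z_i$ indexed by $i=(i_1,\dots,i_k)$. The first block contains, equally often, the rows
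\[
\big(1,\ \sigma_1H_1[i_1,\cdot],\ \dots,\ \sigma_kH_k[i_k,\cdot],\ \sigma_1\cdots\sigma_k\,z_i\big)
\]
for all $i$ and all $\sigma\in\{\pm1\}^k$. Each has fractional response $g(0)$. Since $k\ge2$, the second moment matrix of this block is $\mbox{Diag}(I,Z'Z/m)$.

For $s=(s_1,\dots,s_k)$, let $e_s$ be the indicator vector of the $k$ columns obtained by taking column $s_j$ from group $j$. Put
\[
\beta^s=te_0+he_s,\qquad v_s=\frac1m\sum_iH[i,s]\,z_i ,
\]
where $v_s$ is regarded as a vector supported on the data columns. By Fact A.3 and the choice of $m$, we can fix $t,h$ with $|t|+k|h|\le r$ such that $\mu=\mu(t,h)$ satisfies
\begin{equation}\label{eq:mu}
|\mu|\,(p/m)^{1/2}=C_*\eps .
\end{equation}
For a random row of the first block, the signs $\tau_j=\sigma_jH_j[i_j,s_j]$ are independent, uniform and independent of $i$, and $x'\beta^s=t+h\sum_j\tau_j$. Let $\mu_0=\Ex g(x'\beta^s)$ and $\mu_1=\Ex\{\tau_1g(x'\beta^s)\}$. Orthogonality of the columns of each $H_j$ shows that the block average of $x\{y-g(x'\beta^s)\}$ is
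\begin{equation}\label{eq:b1}
\{g(0)-\mu_0\}e_0-\mu_1e_s-\mu v_s .
\end{equation}

\emph{The second block.} This block depends on $s$ but not on $Z$. Cross the full $2^k$ factorial design on the columns selected by $s$ with a design for the other columns taken from the nonconstant columns of a Sylvester--Hadamard matrix of order at most $2p$. The second moment matrix is $I$. Use the fractional responses $\{g(x'\beta^s)-\theta g(0)\}/(1-\theta)$, which lie in $[y_-,y_+]$ for small $\theta$.

Let $n$ be the largest power of two not exceeding $N$. Replicate the blocks to sizes $\theta n$ and $(1-\theta)n$. This is possible because both basic sizes are powers of two not exceeding $2^{k+1}m\le\theta n$. The second block contributes $\theta[\{\mu_0-g(0)\}e_0+\mu_1e_s]$ to $M(\beta^s)$. With \eqref{eq:b1} we obtain
\begin{equation}\label{eq:key}
M(\beta^s)=-\theta\mu\,v_s .
\end{equation}

\emph{The estimate reveals $v_s$.} Let $G_s$ be the event that $\|Z\|^2\le m/\theta$ and $p_1/2\le m\|v_s\|^2\le2p_1$. We have the standard bound $\Ex\|Z\|\le Cm^{1/2}$, and $m\|v_s\|^2$ has mean $p_1$ and variance at most $2p_1$. Hence $\Pr(G_s)\ge3/4$ for small $\theta$ and large $p$. On $G_s$ the eigenvalues of $\Sigma$ lie in $[1/2,2]$.

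Write the solution for the fractional stream as $\beta^s+d_s$. By Fact A.1 and \eqref{eq:key}, $d_s=-\theta\mu A^{-1}v_s$. On $G_s$, therefore,
\begin{equation}\label{eq:cor}
\|d_s\|\le C|\mu|\|v_s\|,\qquad |d_s'v_s|\ge\frac{\theta|\mu|}{c_2}\,v_s'\Sigma^{-1}v_s\ge c|\mu|\|v_s\|^2 ,
\end{equation}
and $|\mu|\|v_s\|\asymp C_*\eps$ by \eqref{eq:mu}. Rounding the responses moves the solution by at most $Cp/N\le\eps$. Thus $\|\hat\beta\|_1\le r+CC_*p^{1/2}\eps\le R$, and the rounded stream is regular.

Let $u_s$ be the unit vector in the direction of $\tilde\beta-\beta^s$, or zero if this difference vanishes. With probability at least $1/2$, $G_s$ holds and the procedure succeeds, so that $\|\tilde\beta-\beta^s-d_s\|\le2\eps$. For large $C_*$, \eqref{eq:cor} then gives $|u_s'v_s|\ge c(p/m)^{1/2}$. Summing over the $m$ values of $s$,
\begin{equation}\label{eq:big}
\Ex\sum_s|u_s'v_s|\ge c(pm)^{1/2}.
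\end{equation}

\emph{Counting states.} Condition on the seed. The whole family $(u_s)$ is determined by the state after the first block, so it has at most $2^B$ possible values. For one fixed family and fixed signs $\zeta_s$,
\[
\sum_s\zeta_su_s'v_s=\frac1m\sum_i\Big(\sum_sH[i,s]\zeta_su_s\Big)'z_i .
\]
This is a linear form in the entries of $Z$ whose squared coefficients sum to at most one, because $H'H=mI$. The expected maximum of $2^{B+m}$ such forms is at most $\{2(B+m)\log2\}^{1/2}$. Comparison with \eqref{eq:big} gives $B+m\ge cpm$. Hence $B\ge cpm/2$ for large $p$. \done

\medskip\noindent{\bf Proof of Theorem \ref{thm:sub}.}
Repeat the construction without the term $N/2^k$ in the definition of $m$, and set aside two extra columns. With probability $\theta$, draw $x$ uniformly from the first block, with both extra covariates zero, and let $y$ have mean $g(0)$. With probability $1-\theta$, draw a uniform sign $\tau$ and set every query covariate equal to $\tau$. Let the data covariates be independent uniform signs and the extra covariates be $(1,\tau)$, and let $y$ have mean
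\[
g(t+kh\tau)+\frac\theta{1-\theta}\{\mu_0-g(0)+\mu_1\tau\}.
\]
For small $\theta$, both of these means lie in $g([-R,R])$. So the full model holds for some $\beta_0\in\cB$ supported on the extra columns. The distribution does not depend on $s$.

Let $S$ consist of the intercept, the $k$ query columns selected by $s$, and the data columns. By \eqref{eq:b1}, the population estimating function of this submodel again satisfies \eqref{eq:key}. Its second moment matrix has smallest eigenvalue at least $\theta$. That matrix is block diagonal, and on $G_s$ its data block has eigenvalues at most $2$. Hence \eqref{eq:cor} holds for $d_s=\beta_S-\beta^s$, and $S$ is regular on $G_s$. Given the seed, the estimates for all $s$ are determined by the $B$-bit statistic. Inequality \eqref{eq:big} and the counting step now apply unchanged. \done

\section*{D: Proofs of Corollaries \ref{cor:law} and \ref{cor:ex}}

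\noindent{\bf Proof of Corollary \ref{cor:law}.}
Since $D_k$ is increasing and $D_k\ge(p/k)^k$, any $k$ with $D_k\le N^C$ is $o(\log N)$, and is $O(1)$ if $p\ge N^a$. The upper bound thus follows from Theorem~\ref{thm:up}, or from storing the rounded data in $CNp\log N$ bits.

For the lower bound, put $U_k=p^2E_{k-1}(r)^2/\eps^2$, and let $k\ge2$ be least with $D_{k+1}\ge U_{k+1}$. Then $\Psi(r)\le2D_{k+1}$. Also, either $k=2$ or $D_k<U_k\le N^C$, so $\Psi(r)\le p^2+2U_k$ and $k$ is of the size just described. If $k\le p/4$, then $D_{k+1}\le C^kp\{p/(4k)\}^k$, and Theorem~\ref{thm:low} gives $B^*+p^2\ge C^{-k}\Psi(r)$. If $k>p/4$, the same inequality is trivial, because $D_{k+1}\le2^{p+k}\le C^k$. \done

\medskip\noindent{\bf Proof of Corollary \ref{cor:ex}.}
Write $L=\log N$. The ranges of $\eps$ in Theorems~\ref{thm:up} and~\ref{thm:low} are satisfied, and $p/\eps^2\ge\delta^2N$.

(a) The polynomial case is the last statement of Theorem~\ref{thm:up}. Otherwise, choose $r<R$ such that $g$ is not a polynomial on $[-r,r]$, and apply \eqref{eq:low} with a fixed $k>1+1/a$. Storing the data gives the upper bound.

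(b) If $p/L\to\infty$, take $k=1+\lceil L/\log(p/L)\rceil=o(L)$. Then $\{p/(4k)\}^k\ge N$, and $4^{-k}E_{k-1}(r)^2=N^{-o(1)}$ by Fact A.4. If $p=O(L)$, take $k=\lfloor\alpha L\rfloor$ with $\alpha>0$ so small that $D_k\le N^{1/2}$. Then $E_{k-1}(R)\le N^{-c\alpha}$, and Theorem~\ref{thm:up} applies.

(c) If $p=L^{b+o(1)}$, take $k\sim L/\{(b+1)\log L\}$ in both theorems. Then $C^k=N^{o(1)}$, both $D_k$ and $\{p/(4k)\}^k$ equal $N^{(b-1)/(b+1)+o(1)}$, and $E_{k-1}^2=N^{-2/(b+1)+o(1)}$ on either interval. If $\log p/\log L\to\infty$, take $k=1+\lceil2L/\log p\rceil$. Then $\{p/(4k)\}^k\ge N$ and $k\log k=o(L)$. \done

\section*{E: Proof of Theorem \ref{thm:small}}
\setcounter{equation}{0}\renewcommand{\theequation}{E.\arabic{equation}}

For the upper bound, Fact A.4 gives $E_{k-1}(R)\le c\eps$ with $k\le CK$. Use the last statement of Theorem~\ref{thm:up} and $D_k\le\{e(1+k/d)\}^d$.

For the lower bound, take a small constant $c_0$; the constants $C$ below do not depend on it. Let $\nu=\lfloor c_0K/d\rfloor\ge1$ and $k=\nu d$. The grid $\{0,1/\nu,\dots,1\}^d$ has $J=(\nu+1)^d$ points, where $(c_0K/d)^d\le J\le N^{c_0}$. For real weights $w=(w_z)$ on the grid and $\beta=(t,\phi)$, put $f_w(\beta)=\sum_zw_zg(t+z'\phi)$.

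\emph{Step 1: the values of $f_w$ determine $w$ stably.} We claim that there are points $\beta^1,\dots,\beta^J$ with $\|\beta^i\|_1\le r$ such that, for all $w$,
\begin{equation}\label{eq:stab}
\|w\|_\infty\le N^{Cc_0}\max_i|f_w(\beta^i)| .
\end{equation}
Let $\|w\|_\infty=1$. Each Lagrange polynomial of the grid has degree at most $k$, and the absolute values of its coefficients sum to at most $(4e)^k$. So some moment of $w$, of some order $j\le k$, has absolute value at least $(4e)^{-k}$. By polarization, there is $\phi$ with $\|\phi\|_1\le1$ and $|\sum_zw_z(z'\phi)^j|\ge e^{-k}(4e)^{-k}$.

There is also $|t|\le r/2$ with $|g^{(j)}(t)|/j!\ge N^{-Cc_0}$. Take $t=0$, except for even $j\ge2$ in the logistic case. There we take $t=\min\{r/2,1/(2j+2)\}$ and apply Fact A.4 to $g^{(j+1)}$, using the formula for $\gamma_{j+1}$ in its proof.

The function $F(\xi)=f_w(t,\xi\phi)$ thus has $|F^{(j)}(0)|/j!\ge N^{-Cc_0}$. It is analytic and bounded by $CJ$ on the rectangle $|{\rm Re}\,\xi|<r+1$, $|{\rm Im}\,\xi|<1$. The two-constants theorem, followed by Cauchy's estimate on $|\xi|=1/2$, gives
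\[
|F^{(j)}(0)|/j!\le2^j(CJ)^{1-\vartheta}\max_{-r/2\le\xi\le r/2}|F(\xi)|^{\vartheta},
\]
where $\vartheta\in(0,1)$ depends only on $r$. Hence $\sup_{\|\beta\|_1\le r}|f_w(\beta)|\ge N^{-Cc_0}$.

In particular, the $J$ functions $(t,\phi)\mapsto g(t+z'\phi)$ are linearly independent. Choose $\beta^1,\dots,\beta^J$ to maximize the absolute determinant of their values. Cramer's rule gives $\sup|f_w|\le J\max_i|f_w(\beta^i)|$, which proves \eqref{eq:stab}.

\emph{Step 2: the procedure estimates these values.} Let $w$ be uniform on $\{1,\dots,W\}^J$, where $W=\lfloor N^{2/3}/J\rfloor$. The first block has $w_z$ copies of the row $(1,z)$, all with response $0$. For a given $i$, the second block is a replicated Hadamard design with between $N/4$ and $N/2$ rows, whose responses $g(x'\beta^i)$ are rounded by Fact A.2.

Then (C3) holds and $\|M(\beta^i)\|\le Cp^{1/2}N^{-1/3}$. So $\|\hat\beta-\beta^i\|_1\le CpN^{-1/3}$, the stream is regular, and
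\[
|f_w(\hat\beta)-f_w(\beta^i)|\le CpN^{1/3}.
\]
The intercept equation says that $f_w(\hat\beta)$ equals the sum of $y-g(x'\hat\beta)$ over the second block. This sum is a known function of $\hat\beta$ with Lipschitz constant $CN$. Evaluating it at $\tilde\beta$ estimates $f_w(\beta^i)$ to within $CN^{1/2}$, with probability at least $2/3$.

\emph{Step 3: counting.} For some value of the seed, at least a third of all $w$ have at least half of their $J$ values estimated to this accuracy. All $J$ estimates are determined by the state after the first block. Fix this state and the set of accurate indices. Since $|f_w(\beta^i)|\le CN^{2/3}$, the vector $(f_w(\beta^i))_i$ lies in one of $C^JN^{J/12}$ cubes of side $N^{1/2}$. By \eqref{eq:stab}, each cube accounts for at most $(CN^{1/2+Cc_0})^J$ integer vectors $w$. Therefore
\[
W^J/3\le2^B\,C^J\,N^{(7/12+Cc_0)J}.
\]
As $W\ge N^{2/3-c_0}/2$, this gives $B\ge cJ\log N$ for small $c_0$. \done

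\section*{F: Proof of Theorem \ref{thm:pass}}
\setcounter{equation}{0}\renewcommand{\theequation}{F.\arabic{equation}}

Put $u=\log N/\log p$, and note that $\log N=p^{o(1)}$.

\medskip\noindent{\bf Upper bound.}
Let $k=\lceil u^{1/P}\rceil+1$, and let $C_0\ge1$ satisfy $|g^{(j)}|/j!\le C_0^j$ on $[-R,R]$ for $j\ge1$. After pass $j$ we hold a point of $\cB$ within $\rho_j/(C_0p^{1/2})$ of $\hat\beta$. Theorem~\ref{thm:up}, with moments of order two, achieves $\rho_1=p^{-k/2}$ with probability at least $2/3$, using $p^{k+O(1)}$ bits.

In each later pass, accumulate the Taylor polynomial of $M$ of degree $k$ at the current point. This takes $p^{k+O(1)}$ bits, with rounding error $O(N^{-2})$. On the part of $\cB$ within $\rho_j/(C_0p^{1/2})$ of that point, the remainder has norm at most $C\rho_j^{k+1}$. Minimize the norm of the polynomial over this set. By Fact A.1 the new error is at most $C\rho_j^{k+1}+N^{-1}$.

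Since $k\ge3$, we have $p^{1/2}\rho_j\le1/p$. So we may take $\rho_{j+1}=\rho_j^k$ until the error falls below $\eps$. This happens within $P$ passes, because $p^{-k^P/2}\le p^{-(u+1)/2}\le\eps$.

\medskip
The lower bound for $P=1$ is in Corollary~\ref{cor:ex}. For $P\ge2$ we use the known hardness of pointer jumping in a tree \citep{GM,CCM}. We include a proof of the version needed.

\medskip\noindent{\bf Lemma F.1.} \emph{Let $|\cC|=D\ge6$. Player $0$ holds $f_0\in\cC$, and player $j$ holds $f_j:\cC^j\to\cC$ for $1\le j\le P$. All inputs are independent and uniform. Put $\pi_0=f_0$ and $\pi_j=f_j(\pi_0,\dots,\pi_{j-1})$. In each of $P$ rounds, players $P,P-1,\dots,0$ in turn write $B$ bits on a public board. If $\pi_P$ can be recovered from the board with probability at least $2/3$, then $B\ge D/(4P^3)$.}

\medskip\noindent{\bf Proof.}
Fix the seed, and let $\chi=(PB/D)^{1/2}$. Let $V_j$ consist of the board after $j$ rounds and the inputs $f_0,\dots,f_{j-1}$. Let $F_j$ consist of the restrictions of $f_j,\dots,f_P$ to arguments beginning with $(\pi_0,\dots,\pi_{j-1})$. We show that $(V_j,F_j)$ is within $j\chi$ in total variation of some law under which $F_j$ is uniform and independent of $V_j$. This is clear for $j=0$.

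Assume it for some $j<P$. Given $V_j$, the inputs $f_j,\dots,f_P$ are independent, since the inputs consistent with a given board form a product set. Draw $(V_j,F_j)$ from the approximating law. Complete each $f_i$ independently from its true conditional law given $V_j$ and its own restriction, or in a fixed way if that law is undefined. The resulting joint law is within $j\chi$ of the true one. Run round $j+1$ under this law.

Let $Y$ be the messages of players $P,\dots,j+1$ in that round. For $\pi\in\cC$, let $F^\pi$ consist of the restrictions of their inputs to arguments beginning with $(\pi_0,\dots,\pi_{j-1},\pi)$. Given $V_j$, the $F^\pi$ are independent and uniform, $f_j$ is independent of $(Y,(F^\pi)_\pi)$, and $\pi_j$ is uniform. Hence the conditional law of $F_{j+1}=F^{\pi_j}$ given $(V_j,Y,f_j)$ has mean Kullback--Leibler divergence from uniform equal to
\[
\frac1D\sum_\pi I(F^\pi;Y\mid V_j)\le\frac{PB}D .
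\]
As $V_{j+1}$ is a function of $(V_j,Y,f_j)$, Pinsker's inequality completes the induction. Finally $F_P=\pi_P$, so $2/3\le1/D+P\chi$. \done

\medskip\noindent{\bf Lower bound for $P\ge2$.}
We build a data set whose maximum likelihood estimate is supported exactly on the path $\pi_0,\dots,\pi_P$.

Let $\lambda=C_1\log\log N$ with $C_1$ large, and let $k$ be the largest positive even integer with
\begin{equation}\label{eq:k}
(k+2)^P(\lambda+\tfrac12\log p)\le\log\{1/(5\eps)\}.
\end{equation}
If there is none, or if $k$ is below a large constant, then $u^{1/P}=O(1)$ and there is nothing to prove. Otherwise $k\ge\{1-o(1)\}u^{1/P}-4$ and $(k+2)^P\le2u$. Put $s=(P+1)k+1$, so that $\log s=O(\log\log N)$.

\emph{Step 1: coding the pointers.} Reserve the intercept and one further column, denoted $*$. For each level $j=0,\dots,P$, reserve $k$ groups of $q=\lfloor(p-2)/\{(P+1)k\}\rfloor$ columns. Let $\cC$ be the set of vectors in $\mathbb Z_q^k$ whose entries sum to zero, so that $D=q^{k-1}$. A codeword at level $j$ selects one column from each group of that level. Distinct codewords differ in at least two groups.

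For $v\in\cC^j$, let $S(v)$ consist of $*$ and the columns selected by $v$ at levels $0,\dots,j-1$. Its size $jk+1$ is odd. For $j\ge1$, let $\mathcal T_j$ be the family of the $kD^j$ sets $S(v)\cup\{l\}$, where $v\in\cC^j$ and $l$ is selected by $f_j(v)$ at level $j$. Such a set is called \emph{true} if $v=(\pi_0,\dots,\pi_{j-1})$. Write $S_j=S(\pi_0,\dots,\pi_{j-1})$ and $U=S_{P+1}$, so that $|U|=s$. There are fewer than $s$ true sets, and all lie in $U$. Every other set has at least two columns outside $U$.

\emph{Step 2: the data.} Let $\cO$ be a list of at most $(2p)^{2s+1}$ rows in which any $2s+1$ non-intercept entries are independent uniform signs. Such a list is obtained by evaluating all polynomials of degree at most $2s$ over a binary field with between $p$ and $2p$ elements, and keeping one bit of each value \citep{Joffe}. Write $\Ex$ for the average over $\cO$ and $x^T=\prod_{l\in T}x_l$.

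Let $a_j$ be the largest power of $1/2$ not exceeding $\{2kD^j\log(4|\cO|)\}^{-1/2}$. By Hoeffding's inequality and a union bound, player $j\ge1$ can choose signs $\sigma_T$ such that
\[
w_j(x)=1+a_j\sum_{T\in\mathcal T_j}\sigma_Tx^T\ge0\qquad\mbox{for all }x\in\cO .
\]
That player's block contains each $x\in\cO$ exactly $Qw_j(x)$ times, with fractional response $g(0)$. Here $Q$ is a multiple of $1/a_P$. The block of player $0$ contains each $x\in\cO$ exactly $Q$ times, with response
\[
g(0)+(P+1)\eta\sum_{l\in S_1}x_l,\qquad \eta=c_0s^{-3},
\]
where $c_0$ is a small constant. These responses lie in $[y_-,y_+]$.

Each block has $Q|\cO|$ rows and depends only on its owner's input. Since $P\ge2$ and $k$ is large, $(P+1)|\cO|/a_P\le p^{CPk}\le p^u=N$. So $Q$ can be chosen with $N/2\le n\le N$. Every $T$ has at least four elements, and hence $\Sigma=I$. With $b_j=a_j/(P+1)$, for each non-intercept column $l$,
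\begin{equation}\label{eq:Ml}
M_l(\beta)=\eta\,1\{l\in S_1\}-\Ex\{x_lg(x'\beta)\}-\sum_{j=1}^Pb_j\sum_{T\in\mathcal T_j}\sigma_T\,\Ex\{x_lx^Tg(x'\beta)\}.
\end{equation}

\emph{Step 3: the support of the solution.} Suppose that $\beta$ is supported on $U$ and the intercept. Each expectation in \eqref{eq:Ml} involves at most $2s+1$ columns. It vanishes whenever the monomial multiplying $g$ contains, to an odd power, a column whose coefficient is zero. So only true sets contribute, and $M_l(\beta)=0$ for every $l\notin U$.

The solution of the submodel on $U$ and the intercept is therefore the solution $\hat\beta$ of the full equation, for the fractional responses. Since $\|M(0)\|=\eta(k+1)^{1/2}$, Fact A.1 gives
\begin{equation}\label{eq:tiny}
\|\hat\beta\|_1\le C\eta s=Cc_0s^{-2}.
\end{equation}

\emph{Step 4: the size of the coefficients.} Fix $l\in U$, and let $\beta$ be $\hat\beta$ with entry $l$ set to zero. Then $|M_l(\beta)|=|M_l(\beta)-M_l(\hat\beta)|\le c_2|\hat\beta_l|$. At this $\beta$, the only nonzero expectations in \eqref{eq:Ml} come from true sets containing $l$. Integrating once in each coordinate gives, for $S\subset U$,
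\[
\Ex\{x^Sg(x'\beta)\}=\Big(\prod_{i\in S}\beta_i\Big)\times\mbox{an average of }g^{(|S|)}\mbox{ over }[-\|\beta\|_1,\|\beta\|_1].
\]
We apply this with $S=T\setminus\{l\}$. Its size is odd and at most $s$, so Fact A.4 applies by \eqref{eq:tiny}.

Suppose first that $l\in S_1$. Every such $S$ has at least three elements, and $\gamma_{|S|}\le s^{|S|-1}$. The sum in \eqref{eq:Ml} is thus at most $2s\|\beta\|_1(s\|\beta\|_1)^2\le Cc_0^2\eta\le\eta/2$ in absolute value. Hence $|\hat\beta_l|\ge c\eta$.

Suppose next that $l$ is at level $j\ge1$, and put $\Pi_j=\prod_{i\in S_j}|\hat\beta_i|$. The set $S_j\cup\{l\}$ contributes at least $b_j\Pi_j\gamma_{jk+1}/2$ in absolute value. Any other true set containing $l$ belongs to a level $j'>j$ and contains $S_j$. It contributes at most
\[
2b_j\Pi_j\gamma_{jk+1}(s\|\beta\|_1)^{(j'-j)k}.
\]
By \eqref{eq:tiny}, these fewer than $s$ terms total at most half of the first. Hence $|\hat\beta_l|\ge c\,b_j\Pi_j$.

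For large $C_1$ we have $c\eta\ge e^{-\lambda}$ and $cb_j\ge e^{-\lambda}D^{-j/2}$. Define
\[
\alpha_1=(k+1)\lambda,\qquad \omega_j=\alpha_j+\lambda+\tfrac j2\log D,\qquad \alpha_{j+1}=\alpha_j+k\omega_j .
\]
By induction, $\Pi_j\ge e^{-\alpha_j}$, and the coefficients in $U$ at level $j$ are at least $e^{-\omega_j}$ in absolute value. Now
\[
\omega_{j+1}=(k+1)\omega_j+\tfrac12\log D\le(k+2)\omega_j,\qquad \omega_1\le(k+2)(\lambda+\tfrac12\log p).
\]
So \eqref{eq:k} gives $e^{-\omega_P}\ge5\eps$.

\emph{Step 5: conclusion.} At level $P$, the coefficients selected by $\pi_P$ are at least $5\eps$ in absolute value, and all the others are zero. Rounding the responses moves the solution by at most $C(P+1)p/N\le\eps$ and leaves a regular stream. Any estimate within $\eps$ of the solution for the rounded stream therefore identifies $\pi_P$.

Present the blocks in the order $P,P-1,\dots,0$. The players can simulate a $P$-pass procedure by writing its state on the board after each block. Lemma F.1 gives
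\[
\log B_P^*\ge(k-1)\log q-\log(4P^3)\ge\big[\{1-o(1)\}u^{1/P}-O(1)\big]\log p ,
\]
because $\log q=\log p-O(\log\log N)$. \done

\end{document}
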